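\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\W}{\mathcal W}
\newcommand{\U}{\mathcal U}
\newcommand{\e}{\mathbf e}

\title{FedCBO Can Oscillate Forever: The Lifetime of Group Consensus in Clustered Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
FedCBO is a consensus-based method for clustered federated learning. Its mean-field dynamics are known to bring each cluster close to the minimizer of its own loss at some finite time. We show that this guarantee cannot in general be extended to all later times. Let $\alpha$ be the inverse temperature and let $\Gamma$ be the smaller of the two losses that a cluster incurs at the other cluster's minimizer. Under a noise condition that does not involve $\alpha$, a gradient term of strength $e^{-g\alpha}$ preserves accuracy forever if $g<\Gamma$. If $g>\Gamma$, and in particular without gradients, accuracy is lost at a time of order $e^{\Gamma\alpha}$ on the exponential scale. Our main result is a pair of smooth losses for which, in the second regime, the clusters neither stay apart nor merge. For every large $\alpha$ and every non-degenerate initialization, one cluster travels more than $99\%$ of the way to the other's minimizer, both clusters are thrown back to their own minimizers, and this cycle repeats forever.
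\end{abstract}

\maketitle

\section{Introduction}

In clustered federated learning, agents belong to hidden groups, and each group wants to minimize its own loss. Carrillo, Garc\'ia Trillos, Li and Zhu \cite{CGLZ} approached this problem through consensus-based optimization (CBO). In their FedCBO system, an agent weights the models of \emph{all} agents by $e^{-\alpha L}$, where $L$ is its own loss, and moves toward the weighted average. It also follows its own gradient. No group labels are needed, since models from the wrong group receive exponentially small weights.

For two clusters, let $V(t)$ be half the sum of their mean-square distances to their minimizers in the mean-field limit. Theorem 2.3 of \cite{CGLZ} states that, if the consensus drift dominates the other terms and $\alpha$ is large, then
\begin{equation}\label{eq:old}
\min_{t\in[0,T^*]}V(t)\le\varepsilon .
\end{equation}
The first open problem in the conclusions of \cite{CGLZ} asks what happens after the tolerance has been reached. The gradient term plays no helpful role in the proof of \eqref{eq:old}; it is introduced there to save communication.

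Two answers suggest themselves. The clusters might stay where they are. Alternatively, the small weights that they give each other might eventually make them merge, since without gradients the only stationary states are those in which both clusters sit at one point (Remark \ref{rem:stat}). We construct an example in which both answers are wrong.

Here is the mechanism, in heuristic form. A concentrated cluster creeps toward the other one at an exponentially small speed $v$. Because it moves, it lags behind its consensus point, and the multiplicative noise is not switched off. The noise builds a power-law tail that carries mass of order $v^p$ to distances of order one, where
\begin{equation}\label{eq:p}
p:=2-d+2\lambda_1/\sigma_1^2
\end{equation}
and $\lambda_1,\sigma_1$ are the strengths of the consensus drift and noise. Some of this mass lands near the minimizers, where its Gibbs weight is exponentially large. Once it outweighs the bulk, the consensus points jump back and the process restarts.

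\subsection{Contributions and related works}

\subsubsection{Contributions}
\textbf{(1)} We find the exponential time scale on which \eqref{eq:old} persists, and the threshold on the gradient strength above which it persists forever (Theorem \ref{thm:life}).

\textbf{(2)} We construct fixed smooth losses for which the mean-field system oscillates forever, with an amplitude and a noise level that do not depend on $\alpha$ (Theorem \ref{thm:osc}). In this example \eqref{eq:old} can be improved to hold at all but an exponentially small fraction of times, but not at all large times.

\subsubsection{Related work in clustered federated learning}
A bi-level extension of FedCBO, designed to resist attacks, is proposed in \cite{CB2O}. Collapse and recovery of clusters under greedy routing are studied in \cite{SC} for a two-group linear model. There recovery is produced by an intervention, whereas in our example it is spontaneous.

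\subsubsection{Related work in consensus-based optimization}
CBO was introduced in \cite{PTTM}. For one population, convergence to a Dirac mass was proved for well-prepared data in \cite{CCTT}, and finite-horizon global convergence in \cite{FKR}. Consensus and uniform-in-time propagation of chaos are proved in \cite{GHKV} for noise that is exponentially small in $\alpha$. Long-time accuracy is proved in \cite{BDP} for a clipped variant with additive noise. We know of no earlier example of a mean-field CBO system that oscillates forever while the drift dominates the noise.

Proposition \ref{prop:return} follows the scheme of \cite{FKR,CGLZ}: a lower bound on the mass near a minimizer, followed by the Laplace principle. Fornasier and Sun \cite{FS} showed that CBO densities become positive when $d\ge2$; Lemma \ref{lem:steer} is a quantitative relative of their result, uniform over the path of the consensus point. Power-law tails from multiplicative noise go back to Kesten \cite{Kes}. The rule in Definition \ref{def:path} has the form of Zeuthen's concession principle in bargaining \cite{Har}. Oscillations in other McKean--Vlasov equations are known, for instance \cite{Sch,MP}.

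\subsection{Notation}
We write $\bar k=3-k$ for the cluster other than $k$, and $B_r(\theta)$ for an open ball, with $B_r=B_r(0)$. Constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the losses, the fixed parameters and the bounds assumed in the statement at hand. They never depend on $\alpha$ or on time. All estimates are for $\alpha$ sufficiently large.

\subsection{Organization of the paper}
Section \ref{sec:model} contains the model and the results. Section \ref{sec:return} shows that the clusters reach their minimizers and stay for a long time. Section \ref{sec:drift} describes how they leave. Section \ref{sec:osc} constructs the oscillating example, and Section \ref{sec:concl} lists open questions. Two auxiliary lemmas are proved in the appendices.

\section{Mean-field FedCBO over long times}\label{sec:model}

\subsection{Model formulation}
Fix $\lambda_1,\sigma_1>0$ and $w_1,w_2>0$ with $w_1+w_2=1$. The mean-field system of \cite{CGLZ} is, for $k=1,2$,
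\begin{equation}\label{eq:sde}
\begin{gathered}
dX^k=-\lambda_1(X^k-m_k)\,dt-\lambda_2\nabla L_k(X^k)\,dt+\sigma_1|X^k-m_k|\,dB^k+\sigma_2|\nabla L_k(X^k)|\,d\widetilde B^k,\\
m_k(t)=\frac{\int\theta e^{-\alpha L_k}\,d\rho_t}{\int e^{-\alpha L_k}\,d\rho_t},\qquad \rho_t=w_1\rho^1_t+w_2\rho^2_t,\qquad \rho^k_t=\mathrm{Law}(X^k_t),
\end{gathered}
\end{equation}
with independent Brownian motions in $\R^d$. The accuracy is measured by $V(t)=\frac12\sum_k\E|X^k_t-\theta_k^*|^2$.

\begin{assumption}\label{as:L}
We have $d\ge2$. Each $L_k\ge0$ has an $M$-Lipschitz gradient bounded by $G$, satisfies $\liminf_{|\theta|\to\infty}L_k(\theta)/|\theta|>0$, and vanishes only at $\theta_k^*$, where $\theta_1^*\ne\theta_2^*$. It is $C^2$ near $\theta_k^*$, and its Hessian $H_k$ at that point has smallest eigenvalue $h_k>0$ with
\[
\sigma_1^2\operatorname{tr}H_k<\lambda_1h_k .
\]
\end{assumption}

The last inequality implies $\lambda_1>d\sigma_1^2$, and is equivalent to it if $H_k$ is a multiple of the identity. In particular $p>4$ in \eqref{eq:p}.

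\begin{assumption}\label{as:g}
We have $\lambda_2=\bar\lambda\eta$ and $\sigma_2=\bar\sigma\eta$, where $\eta=e^{-g\alpha}$ and $\bar\lambda>0$, $\bar\sigma\ge0$, $g\in(0,\infty]$ are fixed. The initial laws are fixed, have moments of all orders, and are not both Dirac masses.
\end{assumption}

The case $g=\infty$ is the gradient-free system. Gibbs reweighting lowers the mean of $L_k$, so the linear growth of $L_k$ gives, uniformly in $\alpha$,
\begin{equation}\label{eq:m}
|m_k|\le C\big(1+\E|X^1|+\E|X^2|\big).
\end{equation}
The functions $e^{-\alpha L_k}$ and $\theta e^{-\alpha L_k}$ are bounded and Lipschitz, and $\int e^{-\alpha L_k}d\rho\ge e^{-\alpha\int L_kd\rho}$. Thus $m_k$ is locally Lipschitz in the $1$-Wasserstein distance and grows at most linearly. The usual fixed point argument gives a unique global solution with moments of all orders.

From now on we write $\lambda=\lambda_1$, $\sigma=\sigma_1$, and
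\[
x_k=\E X^k,\qquad Y^k=X^k-x_k,\qquad v_k=m_k-x_k,\qquad s_k^2=\E|Y^k|^2,\qquad s=\max\{s_1,s_2\}.
\]
Combining the two noises, we have
\begin{equation}\label{eq:Y}
\dot x_k=\lambda v_k+O(\eta),\qquad dY^k=(-\lambda Y^k+\zeta^k)\,dt+\Sigma^k\,dW^k,
\end{equation}
where $W^k$ is a Brownian motion and
\[
\zeta^k=-\lambda_2\big(\nabla L_k(X^k)-\E\nabla L_k(X^k)\big)=O(\eta),\qquad (\Sigma^k)^2=\sigma^2|Y^k-v_k|^2+\sigma_2^2|\nabla L_k(X^k)|^2 .
\]

\subsection{Main theoretical results}
For $x=(x_1,x_2)\in\R^{2d}$ define
\[
\ell(x)=\max_kL_k(x_k),\qquad D_k(x)=L_k(x_{\bar k})-L_k(x_k),\qquad D(x)=\min_kD_k(x).
\]
Let $x^*=(\theta_1^*,\theta_2^*)$, let $I$ be the segment joining the two minimizers, and put
\[
\Gamma:=D(x^*)=\min\{L_1(\theta_2^*),L_2(\theta_1^*)\}.
\]
For $\gamma>\Gamma$ set
\[
V_\gamma:=\min\big\{\tfrac12|x-x^*|^2:\ x\in I^2,\ \ \ell(x)\ge(p-1)D(x)\ \text{ or }\ D(x)\ge\gamma\big\}.
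\]
The set on the right is compact, contains the diagonal and excludes $x^*$. So $V_\gamma>0$.

\begin{theorem}[Lifetime of group consensus]\label{thm:life}
Let Assumptions \ref{as:L} and \ref{as:g} hold and let $\varepsilon\in(0,\Gamma)$. If $g>\Gamma$, also fix $\gamma\in(\Gamma,g)$. There are $T$ and $\alpha_0$ such that for all $\alpha\ge\alpha_0$:
\begin{enumerate}
\item[(i)] $V(t)\le\varepsilon$ for all $t\in[T,e^{\alpha(\Gamma-\varepsilon)}]$;
\item[(ii)] if $g<\Gamma$, then $V(t)\le\varepsilon$ for all $t\ge T$;
\item[(iii)] if $g>\Gamma$, then $V(t)\ge V_\gamma-\varepsilon$ for some $t\in[T,e^{\alpha\gamma}]$.
\end{enumerate}
\end{theorem}

\begin{remark}
The loss of accuracy is large even for convex losses. Suppose that $L_k=|\theta-\theta_k^*|^2$ on $I$ and $|\theta_1^*-\theta_2^*|=1$. For $x\in I^2$ and $a=\max_k|x_k-\theta_k^*|$ we have $\ell=a^2$ and $1-2a\le D\le\Gamma$. Since $p>4$, the constraint defining $V_\gamma$ forces $a\ge2\sqrt3-3>0.46$.
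\end{remark}

\begin{theorem}[Perpetual oscillation]\label{thm:osc}
For every $d\ge2$ there are $L_1,L_2\in C^\infty(\R^d)$, satisfying Assumption \ref{as:L} whenever $\lambda_1>d\sigma_1^2$, and points $z_1,z_2$ with $|z_1-\theta_2^*|<\frac1{100}|\theta_1^*-\theta_2^*|$, for which the following holds.

Let $\lambda_1>d\sigma_1^2$, let Assumption \ref{as:g} hold with $g>\Gamma$, and let $\varepsilon\in(0,1)$. There are $c,\alpha_0>0$ such that for every $\alpha\ge\alpha_0$ there are times $t_0<t_0'<t_1<t_1'<\cdots$ satisfying, for all $n\ge0$:
\begin{enumerate}
\item[(i)] $e^{\alpha(\Gamma-\varepsilon)}\le t_{n+1}-t_n\le e^{\alpha(\Gamma+\varepsilon)}$;
\item[(ii)] $V(t_n)\le\varepsilon$, and the times with $V>\varepsilon$ fill at most a fraction $e^{-c\alpha}$ of $[t_n,t_{n+1}]$;
\item[(iii)] $\sum_k\E|X^k_{t_n'}-z_k|^2\le\varepsilon$.
\end{enumerate}
In particular, $\rho^1_t$ has no weak limit as $t\to\infty$, and
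\[
\liminf_{t\to\infty}V(t)\le\varepsilon,\qquad \limsup_{t\to\infty}V(t)\ge0.49\,|\theta_1^*-\theta_2^*|^2 .
\]
\end{theorem}

\begin{remark}[Any gradient strength]
The losses in Theorem \ref{thm:osc} satisfy Assumptions 1 and 2 of \cite{CGLZ}. They are quadratic near their minimizers, and their gradients vanish at the origin. Given arbitrary $\lambda_2,\sigma_2>0$, take $(\bar\lambda,\bar\sigma)=(\lambda_2,\sigma_2)$ and a finite $g>\Gamma$. The system in Theorem \ref{thm:osc} is then identical to the one with parameters $\lambda_2,\sigma_2$, losses $e^{-g\alpha}L_k$ and inverse temperature $\alpha e^{g\alpha}$. For large $\alpha$ it satisfies the condition $2\lambda_1>2\lambda_2M+d\sigma_1^2+d\sigma_2^2M^2$ of \cite{CGLZ}. Thus every positive parameter set with $\lambda_1>d\sigma_1^2$ admits systems that reach an arbitrarily small tolerance and then oscillate forever. This does not rule out stability when $\lambda_2>0$ and the losses are both held fixed as $\alpha\to\infty$.
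\end{remark}

\begin{remark}\label{rem:stat}
If $g=\infty$, then $\dot x_k=\lambda v_k$ and $\frac d{dt}s_k^2=-(2\lambda-d\sigma^2)s_k^2+d\sigma^2|v_k|^2$. A stationary solution with finite variance therefore has $v_k=0$ and $s_k=0$. As all Gibbs weights are positive, this forces $x_1=x_2$. Theorem \ref{thm:osc} shows that these stationary states need never be approached.
\end{remark}

\section{Concentration around the global minimizers}\label{sec:return}

Fix $q\in[4,p)$ and put
\[
\W=\sum_k\E|X^k-\theta_k^*|^q,\qquad Q=\Big(\sum_k\E|Y^k|^q\Big)^{1/q}.
\]
By Assumption \ref{as:L}, for every $\varrho>0$ there is $b\in(0,\frac18]$ such that
\begin{equation}\label{eq:lap}
|\theta-\theta_k^*|e^{-\alpha L_k(\theta)}\le Ce^{-2b\alpha}\ \text{ off }B_\varrho(\theta_k^*),\qquad e^{-\alpha L_k}\ge e^{-b\alpha}\ \text{ on }B_{b/G}(\theta_k^*).
\end{equation}

We first show that a variance of order one, in either cluster, sends both clusters to their minimizers.

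\begin{proposition}\label{prop:return}
For all $R,\delta,\varepsilon>0$ there is $T$ such that, for large $\alpha$, every solution with $\W(0)\le R$ and $s(0)\ge\delta$ satisfies $\W(T)\le\varepsilon$.
\end{proposition}

\begin{proof}
By \eqref{eq:m} and Lemma \ref{lem:mom}, $\dot\W\le C(1+\W)$. So $\W(1)\le R_1$ with $R_1$ independent of $T$, and the $x_k,v_k$ are bounded on $[0,T]$.

Choose $i$ with $s_i(0)\ge\delta$. The fourth moments are bounded, so by the Paley--Zygmund and Markov inequalities two independent copies of $Y^i_0$ lie in a fixed ball, at distance at least $\delta$, with probability at least $c$. Of two points at distance at least $\delta$, one satisfies \eqref{eq:away} on $[0,1]$ with $\vartheta=\delta^2/4$. Hence Lemma \ref{lem:steer} applies to a set of starting points of probability at least $c/2$.

It follows that each fixed ball around $\theta_1^*$ or $\theta_2^*$ has $\rho_t$-mass bounded below, uniformly in $t\in[1,T]$ and in large $\alpha$. By \eqref{eq:lap}, $m_k(t)\to\theta_k^*$ uniformly on $[1,T]$ as $\alpha\to\infty$. Lemma \ref{lem:mom} now gives $\W(T)\le R_1e^{-c(T-1)}+o(1)$, with $c$ independent of $T$. Choose $T$ and then $\alpha$.
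\end{proof}

Interpolate between $L_k$ and its Taylor quadratic with a cutoff on a small ball around $\theta_k^*$. This gives $F_k\in C^2(\R^d)$ and $r_0,\mu_k,\Lambda_k>0$ with
\[
F_k=L_k\text{ on }B_{r_0}(\theta_k^*),\qquad \nabla^2F_k\succeq\mu_k\mathrm{Id},\qquad \Delta F_k\le\Lambda_k,\qquad \sigma^2\Lambda_k<\lambda\mu_k .
\]
Put $\Phi_k=\E F_k(X^k)$ and $\Phi=\Phi_1+\Phi_2$, so that $\Phi\asymp V$.

\begin{proposition}\label{prop:lyap}
For every $\kappa\in(0,\Gamma)$ there is $\phi>0$ such that, for large $\alpha$ and whenever $\Phi\le\phi$,
\[
\dot\Phi\le-c\sum_k(s_k^2+|v_k|^2)-c\lambda_2\Phi+e^{-\alpha(\Gamma-\kappa)} .
\]
\end{proposition}

\begin{proof}
Apply It\^o's formula to $F_k(X^k)$. By strong convexity, the consensus drift and the consensus noise contribute at most
\begin{equation}\label{eq:cons}
\lambda\big(F_k(m_k)-\Phi_k\big)-\tfrac12(\lambda\mu_k-\sigma^2\Lambda_k)(s_k^2+|v_k|^2).
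\end{equation}
Since $\sigma_2^2\le C\eta\lambda_2$, the two gradient terms contribute at most $-\mu_k\lambda_2F_k$ on $B_{r_0}(\theta_k^*)$, and at most $C\lambda_2|X^k-\theta_k^*|^2$ outside it. Outside that ball, $|X^k-\theta_k^*|\le2|Y^k|$ if $\phi$ is small. Their total contribution is therefore at most $-\mu_k\lambda_2\Phi_k+C\lambda_2s_k^2$.

It remains to bound the first term in \eqref{eq:cons}. Let $\omega=e^{-\alpha(L_k-\Phi_k)}$ and $Z=\int\omega\,d\rho_t$. Jensen's inequality gives
\[
F_k(m_k)-\Phi_k\le Z^{-1}\sum_iw_i\E\big[(F_k(X^i)-\Phi_k)\,\omega(X^i)\big].
\]
Take $\phi$ so small that $F_k,L_k\ge2\phi$ off $B_{r_0}(\theta_k^*)$. Then $\omega\ge e^{-\alpha(F_k-\Phi_k)}-\frac12$ everywhere, so $Z\ge w_k/2$ by Jensen's inequality. Also $(F_k-\Phi_k)(\omega-1)\le0$ everywhere, so the term $i=k$ is nonpositive.

For $i=\bar k$, note that $(F_k-\Phi_k)\omega\le C/\alpha$ everywhere. On $B_r(\theta_{\bar k}^*)$, with $r=\kappa/(4G)$ and $\phi\le\kappa/4$, the same function is at most $Ce^{-\alpha(\Gamma-\kappa/2)}$. For small $\phi$, the probability that $X^{\bar k}$ lies outside this ball is at most $4s_{\bar k}^2/r^2$. Thus
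\[
F_k(m_k)-\Phi_k\le Cs_{\bar k}^2/\alpha+Ce^{-\alpha(\Gamma-\kappa/2)} .
\]
Sum over $k$, and absorb the terms $Cs_{\bar k}^2/\alpha$ and $C\lambda_2s_k^2$ into the dissipation in \eqref{eq:cons}.
\end{proof}

\begin{corollary}\label{cor:stay}
For every $\varepsilon\in(0,\Gamma)$ there is $\varepsilon_0>0$ such that, for large $\alpha$, $\W(0)\le\varepsilon_0$ implies $V\le\varepsilon$ on $[0,e^{\alpha(\Gamma-\varepsilon)}]$. If $g<\Gamma$, it implies $V\le\varepsilon$ on $[0,\infty)$.
\end{corollary}

\begin{proof}
Take $\kappa\le\varepsilon/2$, with $\kappa<\Gamma-g$ if $g<\Gamma$. Decrease $\phi$ so that $\Phi\le\phi$ implies $V\le\varepsilon$, and choose $\varepsilon_0$ so that $\Phi(0)\le\phi/2$. Then $\Phi$ needs time at least $\frac\phi2e^{\alpha(\Gamma-\kappa)}$ to reach $\phi$. If $g<\Gamma$, then $\dot\Phi<0$ whenever $\Phi=\phi$.
\end{proof}

Proposition \ref{prop:return} and Corollary \ref{cor:stay} prove parts (i) and (ii) of Theorem \ref{thm:life}.

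\section{Slow drift of the clusters and loss of accuracy}\label{sec:drift}

Let $\pi=\sum_i\P(|Y^i|>1/\alpha)$.

\begin{lemma}\label{lem:exp}
Suppose that $|x_1|,|x_2|\le R$ and $\pi\le\frac12e^{-\alpha L_k(x_k)}$. Then
\[
v_k=a_k(x_{\bar k}-x_k)+O\big(a_k/\alpha+\alpha s_k^2+e^{\alpha L_k(x_k)}\pi\big),\qquad\text{where } a_k\asymp\min\{1,e^{-\alpha D_k(x)}\}.
\]
\end{lemma}

\begin{proof}
Let $\omega=e^{-\alpha(L_k-L_k(x_k))}$ and $Z=\int\omega\,d\rho_t$, so that $v_k=Z^{-1}\sum_iw_i\E[(X^i-x_k)\omega(X^i)]$. On $\{|Y^i|\le1/\alpha\}$ we have $\omega(X^i)\asymp\omega(x_i)$. Everywhere, $(1+|\theta-x_k|)\omega(\theta)\le Ce^{\alpha L_k(x_k)}$. Hence $Z\asymp1+e^{-\alpha D_k}$.

The term $i=\bar k$ has the required form with $a_k=Z^{-1}w_{\bar k}\E[\omega(X^{\bar k});|Y^{\bar k}|\le1/\alpha]$. For $i=k$, write $\E[Y^k\omega(X^k)]=\E[Y^k(\omega(X^k)-1)]$. Use $|\omega(X^k)-1|\le C\alpha|Y^k|$ on $\{|Y^k|\le1/\alpha\}$. On the complement, use $|Y^k|\le\alpha|Y^k|^2$ and the global bound on $\omega$.
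\end{proof}

Put $S=L_1+L_2$. Since $D_2-D_1=S(x_1)-S(x_2)$, the cluster with the larger value of $S$ moves exponentially faster than the other.

\begin{definition}\label{def:path}
Let $\e$ be the unit vector pointing from $\theta_1^*$ to $\theta_2^*$. A \emph{concession path} is a Lipschitz curve $\tau\mapsto(y_1,y_2)\in I^2$ that starts at $x^*$ and satisfies, almost everywhere,
\[
y_1'=\beta\e,\qquad y_2'=-(1-\beta)\e,\qquad\beta(\tau)\in[0,1],
\]
with $\beta=1$ where $S(y_1)>S(y_2)$ and $\beta=0$ where $S(y_1)<S(y_2)$.
\end{definition}

Assume now that $\Gamma<\gamma<g$, and consider the open set
\[
\mathcal G=\{x\in\R^{2d}:\ \ell(x)<(q-1)D(x),\ D(x)<\gamma\}.
\]

\begin{proposition}\label{prop:drift}
Let $\U\ni x^*$ be bounded and open, with $\overline\U\subset\mathcal G$. Consider any sequence of solutions along which $\alpha\to\infty$ and $\W(0)\to0$. Let $t_*$ be the first exit time of $x(t)$ from $\U$. Then:
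\begin{enumerate}
\item[(a)] $\sup_{[0,t_*]}s\to0$, and eventually $t_*\le\frac12e^{\gamma\alpha}$ and $Q(t_*)^q\le e^{-\alpha\ell(x(t_*))}$;
\item[(b)] for each $D_0<\Gamma$, the time in $[0,t_*]$ during which $D(x)\le D_0$ is $O(e^{\alpha D_0})$;
\item[(c)] every limit point of $x(t_*)$ lies on $\partial\U$ and is the endpoint of a concession path in $\overline\U$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Step 1: the clusters become exponentially thin.} Let $T_0=e^{\alpha\Gamma/2}$. Proposition \ref{prop:lyap} with $\kappa=\Gamma/4$ gives $\sup_{[0,T_0]}V\to0$ and $\int_0^{T_0}\sum_k|v_k|^2\le C$. By \eqref{eq:m}, the $v_k$ are bounded on this interval. Integrating \eqref{eq:up} gives
\[
\int_0^{T_0}Q^q\le C\Big(Q(0)^q+\int_0^{T_0}\sum_k|v_k|^q+T_0\eta^q\Big)\le C .
\]
So there is $T_1\le T_0$ with $Q(T_1)\le Ce^{-\alpha\Gamma/(2q)}$.

\textbf{Step 2: they remain thin.} Fix $\kappa\in(0,\Gamma/(4q))$ such that $(q-1)D-\ell>2q\kappa$ on $\overline\U$. In particular $D>2\kappa$ there. Define two thresholds, which depend on time through $x(t)$:
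\[
Q_-=e^{-\alpha(D-\kappa)}<Q_+=e^{-\alpha(\ell/(q-1)+\kappa)} .
\]
Suppose that $x\in\overline\U$ and $Q\le Q_+$. Since $\pi\le\alpha^qQ^q$, Lemma \ref{lem:exp} applies and yields
\[
|v_k|+\eta\le Ce^{-\alpha D}+e^{-c\alpha}Q .
\]
Hence $|\dot x|\le Ce^{-\kappa\alpha}$, and the logarithms of $Q_\pm$ change at rate $o(1)$. If moreover $Q\ge Q_-$, then $|v_k|+\eta=o(Q)$, and \eqref{eq:up} gives $\dot Q\le-cQ$.

We have $Q(T_1)<Q_+$, because $\ell(x(T_1))\to0$. Therefore $Q$ stays below $Q_+$ until $t_*$. It falls below $Q_-$ by a time $T_2\le T_1+C\alpha$ and stays below $Q_-$ until $t_*$. The means move by $o(1)$ during $[T_1,T_2]$, so $x\to x^*$ uniformly on $[0,T_2]$.

\textbf{Step 3: the limiting motion.} On $[T_2,t_*]$ we have
\[
Q^2\le e^{-\alpha(D+c)},\qquad Q^q\le e^{-\alpha(\ell+D+q\kappa)},\qquad a_1+a_2\asymp e^{-\alpha D}.
\]
Thus Lemma \ref{lem:exp} and \eqref{eq:Y} give $\dot x_k=\lambda a_k(x_{\bar k}-x_k)+o(a_1+a_2)$. On $\overline\U$ we have $|x_1-x_2|\ge D/G\ge c$. Change time by $d\tau=\lambda(a_1+a_2)|x_1-x_2|\,dt$, and put $\beta=a_1/(a_1+a_2)$ and $\tilde\e=(x_2-x_1)/|x_2-x_1|$. Then
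\[
x_1'=\beta\tilde\e+o(1),\qquad x_2'=-(1-\beta)\tilde\e+o(1),\qquad |x_2-x_1|'=-1+o(1),\qquad \tilde\e'=o(1).
\]
So the total range of $\tau$ is bounded, and $\tilde\e\to\e$ uniformly. Since $dt\asymp e^{\alpha D}d\tau$ and $\max_{\overline\U}D<\gamma$, assertions (a) and (b) follow. Finally, $a_1/a_2\asymp e^{\alpha(S(x_1)-S(x_2))}$. By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence converging to a concession path. This proves (c).
\end{proof}

Since the sequence is arbitrary, the conclusions hold to any prescribed precision for all solutions with $\W(0)\le\varepsilon_0$ and $\alpha\ge\alpha_0$, for suitable $\varepsilon_0$ and $\alpha_0$.

\begin{proof}[Proof of Theorem \ref{thm:life}(iii)]
We may assume $\varepsilon<V_\gamma$. The compact set
\[
K=\{x\in I^2:\tfrac12|x-x^*|^2\le V_\gamma-\varepsilon/2\}
\]
lies in $\mathcal G$ if $q$ is close enough to $p$. Let $\U$ be a bounded open neighborhood of $K$ with $\overline\U\subset\mathcal G$. By Proposition \ref{prop:return}, we can choose $T$ so that $\W(T)$ is as small as we wish. Apply Proposition \ref{prop:drift} from time $T$. By time $e^{\gamma\alpha}$, the pair of means comes arbitrarily close to $I^2\cap\partial\U$, which is disjoint from $K$. As $V\ge\frac12|x-x^*|^2$, the claim follows.
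\end{proof}

\section{A system that never reaches consensus}\label{sec:osc}

Outside $\mathcal G$, the pull of the tails could cancel the attraction between the clusters, so that they stall or merge quietly. The losses below exclude this. Cluster 1 is led into a region where its loss is so high that even a very light tail would displace its consensus point. A tail light enough to avoid this is too light to hold back cluster 2.

\subsection{The loss functions}
Let $\e$ be the first coordinate vector, and put
\[
\theta_1^*=-993\,\e,\qquad\theta_2^*=7\e,\qquad z=(z_1,z_2)=(-\e,5\e).
\]
Define $f_1,f_2$ on $[0,\infty)$ by the table
\[
\begin{array}{c|cccccc}
\varrho&0&1&2&3&4&\ge5\\\hline
f_1(\varrho)&50&53&74&74&74&74\\
f_2(\varrho)&47&47&47&27&48&28
\end{array}
\]
and by interpolating between consecutive integers with a smooth, strictly increasing step function whose derivatives all vanish at both ends. Start from the pair $(f_1(|\theta|),f_2(|\theta|))$. Using convex combinations with smooth cutoffs, change it to
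\[
(|\theta-\theta_1^*|^2,\,102)\ \text{ near }\theta_1^*,\qquad(100,\,|\theta-\theta_2^*|^2)\ \text{ near }\theta_2^*,\qquad(|\theta|,|\theta|)\ \text{ near infinity}.
\]
The cutoffs are supported in $B_{1/2}(\theta_1^*)$, in $B_{1/2}(\theta_2^*)$ and outside $B_{2000}$, respectively. Call the result $(L_1,L_2)$. Assumption \ref{as:L} holds whenever $\lambda>d\sigma^2$, and $\Gamma=100$. Note that
\begin{equation}\label{eq:ball}
L_1\ge50\quad\text{and}\quad L_2\le48\qquad\text{on }\overline{B_6}.
\end{equation}
Throughout this section $q=4$ and $100<\gamma<g$.

\begin{lemma}\label{lem:path}
Every concession path, for as long as it is defined, first moves $y_1$ from $\theta_1^*$ to $z_1$ and then moves $y_2$ from $\theta_2^*$ to $4\e$. Its part $\mathcal P$ from $x^*$ to $z$ lies in $\mathcal G$, and $D<100$ on $\mathcal P\setminus\{x^*\}$.
\end{lemma}

\begin{proof}
We have $S(\theta_2^*)=S(z_1)=100$. Moreover $S>100$ on the segments $[\theta_1^*,z_1)$ and $[4\e,\theta_2^*)$, while $S<100$ on $(z_1,0]$. So only $y_1$ moves until the corner $(z_1,\theta_2^*)$ is reached. After that $S(y_1)<S(y_2)$, and only $y_2$ moves.

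On the first leg, $\ell\le74$, $D_1=100-L_1(y_1)\ge26$ and $D_2\ge27$. On the second leg up to $z$, we have $\ell=53$, $D_1\ge21$ and $19\le D_2\le47$. In both cases $\ell<3D$, and $D<100$ except at $x^*$.
\end{proof}

\subsection{Small variance forces exponentially light tails}

\begin{lemma}\label{lem:tail}
There is $\delta\in(0,1)$ such that the following holds for large $\alpha$, uniformly in $\bar t\ge0$. Suppose that $Q(0)^4\le e^{-50\alpha}$, and that $x_1,x_2\in\overline{B_6}$ and $s\le\delta$ on $[0,\bar t+2]$. Then
\[
s\le C\alpha^{-2}\quad\text{and}\quad\pi\le e^{-49\alpha}\qquad\text{on }[0,\bar t].
\]
\end{lemma}

\begin{proof}
By \eqref{eq:m}, the $v_k$ are bounded on $[0,\bar t+2]$. Put $r=\min\{1/(4G),e^{-\lambda}/8\}$ and $\epsilon_\alpha=e^{-49.5\alpha}$. Then $L_1\ge49.75$ on $\overline{B_{6+r}}$.

\textbf{Step 1: the far tail is controlled by an annulus.} Let $f$ be smooth with $0\le f\le|y|^2$, equal to $0$ on $B_r$ and to $|y|^2$ off $B_{2r}$. By \eqref{eq:Y} and $2\lambda>d\sigma^2$, there is a constant $R'>2r$ such that the drift of $f(Y^k)$ is at most $-cf(Y^k)+C\mathbf 1_{\{r<|Y^k|\le R'\}}$. Also $\E f(Y_0^k)\le CQ(0)^4$. Writing $\mathcal A(t)=\sum_k\P(r<|Y^k_t|\le R')$, we obtain
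\begin{equation}\label{eq:far}
\sum_k\E\big[1+|Y_t^k|^2;\,|Y_t^k|>r\big]\le C\Big(\epsilon_\alpha+\sup_{[0,t]}\mathcal A\Big),\qquad t\le\bar t+2 .
\end{equation}

\textbf{Step 2: $\mathcal A\le\epsilon_\alpha$ on $[0,\bar t+1]$.} Suppose not, and let $t\le\bar t+1$ be the infimum of the times at which $\mathcal A>\epsilon_\alpha$. Take $b$ from \eqref{eq:lap} with $\varrho=1$. For an integer $N$, set
\[
\Pi_n=\sup_{[t,\,t+n/N]}\mathcal A\in[\epsilon_\alpha,2],\qquad1\le n\le N .
\]
If $N$ is large enough, depending only on $b$, the pigeonhole principle gives $1\le n\le N-2$ with $\Pi_{n+2}\le e^{b\alpha/2}\Pi_n$. Choose $t'\in[t,t+n/N]$ and $k$ with $\P(r<|Y^k_{t'}|\le R')\ge\Pi_n/4$.

Let $u\in J:=[t+\frac{n+1}N,t+\frac{n+2}N]$. By \eqref{eq:low}, $\int_{t'}^u|v_k|^2\le C\delta^2$. So if $\delta$ is small, every $y$ in the annulus satisfies \eqref{eq:away} on $[t',u]$ with $\vartheta=r^2/(4N)$. Lemma \ref{lem:steer} and \eqref{eq:lap} give
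\[
\int e^{-\alpha L_1}d\rho_u\ge c\,\Pi_ne^{-b\alpha}.
\]
On the other hand, split each cluster according to whether $|Y^i_u|\le r$. By \eqref{eq:lap} and \eqref{eq:far},
\[
\int_{B_1(\theta_1^*)^c}|\theta-\theta_1^*|e^{-\alpha L_1}d\rho_u\le Ce^{-49.75\alpha}+C\Pi_{n+2}e^{-2b\alpha}\le C\Pi_n\big(e^{-\alpha/4}+e^{-3b\alpha/2}\big).
\]
Since $b\le\frac18$, it follows that $|m_1(u)-\theta_1^*|\le2$. Hence $|v_1|\ge1$ throughout $J$. This contradicts $\int_J|v_1|^2\le C\delta^2$ if $\delta$ is small in terms of $N$.

Consequently the left side of \eqref{eq:far} is at most $C\epsilon_\alpha$ on $[0,\bar t+1]$.

\textbf{Step 3: descent to the scale $\alpha^{-2}$.} Fix $t\le\bar t$ and $k$, and drop the index $k$. The process
\[
\mathcal M_u=e^{\lambda(u-t)}Y_u-\int_t^ue^{\lambda(u'-t)}\zeta_{u'}\,du',\qquad u\in[t,t+1],
\]
is a martingale, and the integral has norm at most $r$. The submartingale $(|\mathcal M_u|-2e^\lambda r)_+$ is at least $e^\lambda r$ when $|Y_u|\ge\frac12$. At time $t+1$ it is at most $e^\lambda(|Y_{t+1}|-r)_+$. Doob's inequality and Step 2 give
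\begin{equation}\label{eq:doob}
\P\Big(\sup_{[t,t+1]}|Y|\ge\tfrac12\Big)\le C\epsilon_\alpha .
\end{equation}

Let $\Xi=Y-Y'$, where $Y'$ is an independent copy of $Y$. The drift of $\Xi$ has norm at most $2\lambda|\Xi|$. Its noise is isotropic, with squared coefficient at least
\[
\sigma^2\big(|Y-v|^2+|Y'-v|^2\big)\ge\tfrac12\sigma^2|\Xi|^2 .
\]
Hence, for $j\ge2$ and $\nu=j(\sigma^2j/4-2\lambda)$, the process $e^{-\nu(u-t)}|\Xi_u|^j$ is a local submartingale. Take $j=C_1\log\alpha$, with $C_1$ so large that $e^{-\nu}\le\frac12\alpha^{-2j}$.

Let $\tau$ be the first time from $t$ on at which $|\Xi|\ge1$. On $\{\alpha^{-2}\le|\Xi_t|<1\}$, optional stopping gives $\alpha^{-2j}\le\P(\tau\le t+1\mid\mathcal F_t)+e^{-\nu}$. On $\{|\Xi_t|\ge1\}$ we have $\tau=t$. Using \eqref{eq:doob},
\[
\P(|\Xi_t|\ge\alpha^{-2})\le2\alpha^{2j}\,\P(\tau\le t+1)\le Ce^{2C_1\log^2\alpha}\epsilon_\alpha\le\tfrac12e^{-49\alpha}.
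\]
By Fubini's theorem there is $y_0$ with $\P(|Y_t-y_0|\ge\alpha^{-2})\le\frac12e^{-49\alpha}$. As $\E|Y_t|^2\le1$, we have $|y_0|\le3$. The Cauchy--Schwarz inequality then gives $|y_0|=|\E(Y_t-y_0)|\le2\alpha^{-2}$. Thus $\P(|Y_t|>3\alpha^{-2})\le\frac12e^{-49\alpha}$, which bounds $\pi$. Together with Step 2, it also gives $\E|Y_t|^2\le9\alpha^{-4}+Ce^{-49\alpha}$.
\end{proof}

\subsection{The clusters are forced to disperse}
Decrease $\delta$ so that each mean moves by at most $\frac12$ during any interval of length at most $3$ on which $s\le\delta$. This is possible by \eqref{eq:Y} and \eqref{eq:low}.

\begin{proposition}\label{prop:trap}
Suppose that $|x(0)-z|\le\frac1{10}$ and $Q(0)^4\le e^{-50\alpha}$. For large $\alpha$, the first time $t_\delta$ at which $s=\delta$ satisfies $t_\delta\le e^{49\alpha}$, and both means lie in $\overline{B_6}$ on $[0,t_\delta]$.
\end{proposition}

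\begin{proof}
If $t_\delta\le3$, the claim follows from the choice of $\delta$. Otherwise, let $t_{\rm ex}$ be the first exit time of $x$ from
\[
\{|x_1|<3,\ \ 4<|x_2|<5.5\},
\]
and put $\bar t=\min\{t_{\rm ex},\,t_\delta-3,\,e^{49\alpha}\}$. On $[0,\bar t+3]$ we have $s\le\delta$ and both means lie in $\overline{B_6}$. Lemma \ref{lem:tail} gives $s\le C\alpha^{-2}$ and $\pi\le e^{-49\alpha}$ on $[0,\bar t+1]$.

By \eqref{eq:ball}, Lemma \ref{lem:exp} applies with $k=2$, and $a_2\ge ce^{\alpha(L_2(x_2)-48)}$. So both $e^{\alpha L_2(x_2)}\pi$ and $\eta$ are $O(e^{-\alpha}a_2)$, and
\begin{equation}\label{eq:v2}
v_2=a_2(x_1-x_2)+O(a_2/\alpha+\alpha s_2^2)\qquad\text{on }[0,\bar t+1].
\end{equation}

\textbf{Step 1: $D_2>0$ on $[0,\bar t]$.} Let $t\le\bar t$. By \eqref{eq:low}, $\int_t^{t+1}|v_k|^2\le C\alpha^{-4}$ for both $k$. So the means move by $O(\alpha^{-2})$ during $[t,t+1]$. On that interval we therefore have $a_2\asymp a_2(t)$ and $|x_1-x_2|\ge\frac12$. Now \eqref{eq:v2} gives
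\[
a_2(t)\le C\int_t^{t+1}|v_2|+C\alpha^{-3}\le C\alpha^{-2}.
\]
Since $a_2\asymp\min\{1,e^{-\alpha D_2}\}$, we conclude that $L_2(x_1)>L_2(x_2)$.

This excludes an exit through $|x_1|=3$, where $L_2(x_1)=27<28\le L_2(x_2)$. It also excludes an exit through $|x_2|=4$, where $L_2(x_2)=48\ge L_2(x_1)$.

\textbf{Step 2: cluster 2 keeps advancing.} Integrate \eqref{eq:up} with exponent $2$ and use \eqref{eq:v2}. For $t\le\bar t$,
\[
\int_0^ts_2^2\le C\alpha^{-4}+C\int_0^t\big(a_2^2+\alpha^2s_2^4\big).
\]
The last term can be absorbed on the left, because $s_2\le C\alpha^{-2}$. Since $a_2\le C\alpha^{-2}$, this gives
\[
\alpha\int_0^ts_2^2\le C\alpha^{-3}+C\alpha^{-1}\int_0^ta_2 .
\]
On $[0,\bar t]$ we have $(x_1-x_2)\cdot x_2/|x_2|\le-1$. So \eqref{eq:Y} and \eqref{eq:v2} yield
\[
4\le|x_2(t)|\le5.1-\frac\lambda2\int_0^ta_2+C\alpha^{-3}.
\]
This excludes an exit through $|x_2|=5.5$. As $a_2\ge ce^{-48\alpha}$, it also gives $\bar t\le Ce^{48\alpha}$. The only remaining possibility is $\bar t=t_\delta-3$, which proves the proposition.
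\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:osc}]
Fix $\gamma\in(100,\min\{g,100+\varepsilon\})$. Let $\U$ be a thin open neighborhood of $\mathcal P$, intersected with $\{x_2\cdot\e>5\}$. By Lemma \ref{lem:path}, we can arrange that $\overline\U\subset\mathcal G$ and that, for some $c\in(0,\varepsilon)$,
\begin{equation}\label{eq:fast}
D\le100-3c\qquad\text{on }\overline\U\cap\{|x-x^*|^2\ge\varepsilon\}.
\end{equation}
By the same lemma, the only concession path in $\overline\U$ that ends on $\partial\U$ is $\mathcal P$, and it ends at $z$.

By Proposition \ref{prop:drift} and Corollary \ref{cor:stay}, there is $\varepsilon_0>0$ with the following property for large $\alpha$. If $\W(t_n)\le\varepsilon_0$, then $V\le\varepsilon$ on $[t_n,t_n+e^{\alpha(100-c)}]$, and $x$ leaves $\U$ at a time $t_n'\le t_n+\frac12e^{\gamma\alpha}$ at which
\[
\sum_k\E|X^k_{t_n'}-z_k|^2\le\min\{\varepsilon,10^{-2}\},\qquad Q(t_n')^4\le e^{-50\alpha}.
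\]
Moreover $s_1^2+s_2^2\le\varepsilon$ on $[t_n,t_n']$. By \eqref{eq:fast} and Proposition \ref{prop:drift}(b), the time in $[t_n,t_n']$ with $V>\varepsilon$ is $O(e^{\alpha(100-3c)})$.

Proposition \ref{prop:trap} gives $t_n''\in(t_n',t_n'+e^{49\alpha}]$ with $s(t_n'')=\delta$. The means and variances are bounded on $[t_n,t_n'']$, uniformly in $n$ and $\alpha$. By \eqref{eq:m} and Lemma \ref{lem:mom}, it follows that $\W(t_n'')\le R$ with $R$ independent of $n$ and $\alpha$. Proposition \ref{prop:return} then provides a fixed $T$ such that $t_{n+1}:=t_n''+T$ satisfies $\W(t_{n+1})\le\varepsilon_0$.

The same proposition, applied to the initial data, provides $t_0$. None of the constants depends on $n$, so one value of $\alpha_0$ serves for all cycles. We have $V(t_n')\ge\frac12\cdot991^2>0.49\cdot1000^2$, and in particular $t_n'>t_n+e^{\alpha(100-c)}$. Hence
\[
e^{\alpha(100-c)}\le t_{n+1}-t_n\le\tfrac12e^{\gamma\alpha}+e^{49\alpha}+T\le e^{\gamma\alpha}.
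\]
The time with $V>\varepsilon$ in one cycle is at most $Ce^{\alpha(100-3c)}+e^{49\alpha}+T$. Assertions (i)--(iii) and their consequences follow.
\end{proof}

\section{Conclusions}\label{sec:concl}

The gradient term in FedCBO does more than save communication. Under our assumptions, a strength of $e^{-\Gamma\alpha}$ separates permanent accuracy from eventual failure. Below that strength, the noise that seems to die out as consensus forms can keep the two clusters in a perpetual cycle of drift and return.

Several questions remain. We have not shown that the oscillation is exactly periodic. For convex losses we prove that accuracy is lost, but not that it is regained. Our proofs also leave open the borderline $g=\Gamma$, the case $d=1$, and the range $d\sigma_1^2/2<\lambda_1\le d\sigma_1^2$. Finally, the returns are triggered by exponentially small masses, and we make no claim that they occur in populations of practical size.

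\appendix

\section{Moment estimates}

\begin{lemma}\label{lem:mom}
For $2\le q<p$,
\begin{equation}\label{eq:up}
\frac d{dt}\E|Y^k|^q\le-c\,\E|Y^k|^q+C(|v_k|^q+\eta^q).
\end{equation}
The same holds with $(X^k-\theta_k^*,\,m_k-\theta_k^*)$ in place of $(Y^k,v_k)$. Moreover, for $0\le t-t'\le3$,
\begin{equation}\label{eq:low}
\int_{t'}^t|v_k|^2\le Cs_k(t)^2 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:Y}, the drift of $|Y^k|^q$ is
\[
q|Y^k|^{q-2}\Big(-\lambda|Y^k|^2+Y^k\cdot\zeta^k+\tfrac12(q+d-2)(\Sigma^k)^2\Big).
\]
The condition $q<p$ says that $\lambda>\frac12(q+d-2)\sigma^2$, so Young's inequality gives \eqref{eq:up}. For $X^k-\theta_k^*$ the computation is the same, with $\lambda(m_k-\theta_k^*)+O(\eta)$ in place of $\zeta^k$.

Finally, $\E|Y^k-v_k|^2=s_k^2+|v_k|^2$ and $|\E[Y^k\cdot\zeta^k]|\le\lambda_2Ms_k^2$. Hence $\frac d{dt}s_k^2\ge-3\lambda s_k^2+d\sigma^2|v_k|^2$, which implies \eqref{eq:low}.
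\end{proof}

\section{A lower bound on transition probabilities}

Once the deterministic functions $m_k$ and $x_k$ are fixed, $Y^k$ is a Markov process. The next lemma bounds its transition probabilities from below without any control on how fast the degenerate point $m_k$ moves. This is where $d\ge2$ is needed.

\begin{lemma}\label{lem:steer}
For all $R,T,\varrho,\vartheta>0$ there is $c_0>0$ such that the following holds for large $\alpha$. Let $0<t-t'\le T$ and $|y|,|\theta|\le R$. Suppose that $|x_k|,|v_k|\le R$ on $[t',t]$ and that
\begin{equation}\label{eq:away}
\int_{t'}^t\big|y-e^{\lambda(u-t')}v_k(u)\big|^2du\ge\vartheta .
\end{equation}
Then $\P\big(X^k_t\in B_\varrho(\theta)\mid Y^k_{t'}=y\big)\ge c_0$.
\end{lemma}

\begin{proof}
Take $t'=0$ and drop the index $k$. Put $U_u=e^{\lambda u}Y_u$, $n_u=e^{\lambda u}v(u)$ and $\bar y=e^{\lambda t}(\theta-x(t))$. It suffices to bound $\P(|U_t-\bar y|<\varrho)$ from below. The noise is isotropic, so a time change gives a standard Brownian motion $\mathcal B$ in $\R^d$, possibly on an enlarged space, with
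\[
U_u=y+\mathcal B(A_u)+O(\eta),\qquad A_0=0,\qquad\sigma^2|U_u-n_u|^2\le\dot A_u\le C(1+|U_u|^2).
\]

Choose a unit vector $\e_\perp$ orthogonal to $\bar y-y$, and small numbers $a,\xi\in(0,1)$ with $\xi\le\varrho/4$. Let $\psi_\pm$ traverse the broken lines
\[
y\ \longrightarrow\ \tfrac12(y+\bar y)\pm\e_\perp\ \longrightarrow\ \bar y
\]
at constant speed during $[0,a]$, and then rest at $\bar y$. Let $E_\pm$ be the event that $|y+\mathcal B-\psi_\pm|\le\xi$ on $[0,\bar A]$, where $\bar A$ is a large constant. On $E_\pm$, the process $U$ is bounded as long as $A_u\le\bar A$. So if $\bar A$ is large enough, then $A_t<\bar A$ and $|U_u-\psi_\pm(A_u)|\le2\xi$ on $[0,t]$. By the Cameron--Martin formula, $\P(E_\pm)\ge c_0(a,\xi)>0$, uniformly in $y$ and $\bar y$.

We claim that on at least one of the two events, $|U_t-\bar y|<\varrho$ almost surely. Otherwise there are sample paths $(U^\pm,A^\pm)$ in $E_\pm$, satisfying the relations above, with $|U^\pm_t-\bar y|\ge\varrho$. Then $|\psi_\pm(A^\pm_t)-\bar y|\ge\varrho/2$. Hence $A_t^\pm<a$, and so
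\[
\int_0^t|U^\pm-n|^2\le a/\sigma^2 .
\]
The affine function $h(\cdot)=(\,\cdot-y)\cdot\e_\perp$ is nonpositive on $\psi_-$. On $\psi_+([0,A_t^+])$ it satisfies $h\ge c\,|\cdot-y|$, with $c$ independent of $a$ and $\xi$. This is clear on the first leg, and on the second it holds because the path stays at distance at least $\varrho/2$ from $\bar y$. Therefore
\[
|U^+_u-y|\le C\big(|U^+_u-U^-_u|+\xi\big),\qquad0\le u\le t .
\]
The last two displays, in which $n$ is the same deterministic function for both paths, give $\int_0^t|y-n|^2\le C(a+\xi^2)$. For $a$ and $\xi$ small in terms of $R,T,\varrho,\vartheta$, this contradicts \eqref{eq:away}.
\end{proof}

\end{document}
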